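\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\title{Mean Field Games of Production and Exploration:\\ Well-Posedness, and Price Cycles under a Capacity Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean field game of Ludkovski and Yang, in which producers deplete their reserves and control the intensity of new discoveries. Costs are quadratic, demand is linear and discoveries have a fixed size. For all parameter values and any horizon, we prove that there is exactly one equilibrium from every initial distribution with no atom away from zero. With a constant discovery rate there is also exactly one stationary equilibrium. The market converges to it exponentially fast if inverse demand is flat enough and initial reserves are bounded. We then add an upper limit on each producer's production rate and show that convergence can fail. For an open set of parameters, with rare discoveries and steep inverse demand, there is an initial distribution whose unique equilibrium is periodic and non-constant. These price cycles arise in a monotone game with perfect foresight and no aggregate shocks.
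\end{abstract}

\section{Introduction}

An oil producer decides how fast to draw down her reserves and how hard to search for more. Ludkovski and Yang \cite{LY} place a continuum of such producers in one Cournot market. Search effort controls the intensity of a point process of discoveries, production stops when reserves run out, and the price decreases with total output. Single-agent versions go back to Deshmukh and Pliska \cite{DP} and Arrow and Chang \cite{AC}. A duopoly version appears in \cite{LS}, and a stationary mean field version was computed by Chan and Sircar \cite{CS}.

The analysis in \cite{LY} is mainly numerical and leaves two questions open. The first is the existence and uniqueness of equilibrium, together with the regularity of the value function. The second is whether an equilibrium with a long horizon settles to a stationary state in which discoveries balance production. The stationary markets in \cite{LY} are computed on the assumption that it does. We answer the first question. For the second, we prove convergence when inverse demand is flat, and we show that convergence can fail once producers have a capacity limit.

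\subsection{Related mean field models}

Cournot mean field games (MFGs) for exhaustible resources originate in \cite{GLL}. Well-posedness results are available when reserves carry Brownian noise \cite{GB,GM,CLT}, when uncontrolled jumps are added to that noise \cite{GIN}, and when reserves are deterministic \cite{GHS}. With exploration there is no diffusion to smooth the equations, the jump intensity is a control, and the distribution has an atom on the state constraint. We know of no earlier existence or uniqueness theorem for this game.

Convergence to a stationary state is known for second-order monotone MFGs on the torus \cite{CLLP,CP}. H\"ofer \cite{Hofer} recently proved that, at any discount rate, all limit points are stationary in potential games on the torus with Brownian noise and quadratic control cost. The oscillating solutions of \cite{Cirant} use a non-monotone coupling, and the oil price cycles computed in \cite{ABLLRS} involve a cartel. In growth theory it has long been known that discounted concave problems can have optimal cycles \cite{BN}, and that capital with a finite life produces replacement echoes \cite{BR,BGL}. Our cycles belong to this family. Here, however, the output profile of a field is chosen by its owner, discoveries are random, and all costs are quadratic.

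\subsection{Summary of Contributions}

Theorem \ref{thm:wp} gives existence, uniqueness and regularity for the model of \cite{LY}. It needs no smallness condition, only that the initial distribution has no atom in $(0,\infty)$. The proof rests on a Hotelling inequality. If the discounted price is non-increasing, then the discounted scarcity rent is a supermartingale, and market clearing returns a price of the same kind. This supplies the compactness that diffusion usually provides.

Theorem \ref{thm:stat} shows that, with a constant discovery rate, the stationary equilibrium exists and is unique, with or without a capacity limit. The monotonicity argument of Lasry and Lions does not give this, because of discounting. We use instead a lattice structure in cumulative production and cumulative discoveries. Theorem \ref{thm:conv} proves exponential convergence in the model of \cite{LY}, for flat inverse demand and bounded initial reserves.

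Our main result is Theorem \ref{thm:cyc}. With a capacity limit, there is an open set of parameters for which the unique equilibrium from a suitable initial distribution is periodic and non-constant. Capacity limits are a basic feature of oil production \cite{AKS}, and adding one keeps the game monotone and its stationary equilibrium unique. These properties therefore do not imply convergence. We do not decide whether the model without a capacity limit converges for every demand slope.

Section \ref{sec:model} describes the game and Section \ref{sec:eq} constructs its equilibrium. Section \ref{sec:stat} treats the stationary market, Section \ref{sec:cyc} the cycles, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

\textbf{Reserves and costs.} Fix a discount rate $r>0$, a discovery size $\delta>0$, a capacity $\bar q\in(0,\infty]$, a horizon $T\in(0,\infty]$, and a bounded right-continuous discovery rate $\lambda(t)\ge0$. A \emph{strategy} consists of a filtered probability space carrying initial reserves $X_0$, a counting process $N$, and progressively measurable controls $q_t\in[0,\bar q]$ and $a_t\ge0$. We require that $\E\int_0^T e^{-rt}(q_t^2+a_t^2)dt<\infty$, that $N$ has intensity $\lambda(t)a_t$, and that
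\[
X_t=X_0-\int_0^tq_s\,ds+\delta N_t\ge0 .
\]
Production costs $\kappa_1q+\beta q^2/2$ and exploration costs $C_a(a)=\kappa_2a+\beta_2a^2/2$, where $\beta,\beta_2>0$ and $\kappa_1,\kappa_2\ge0$. We quote all prices net of $\kappa_1$. Given a price path $p$, the payoff is
\[
\mathcal J(p;q,a)=\E\int_0^Te^{-rt}\Big[p(t)q_t-\frac\beta2q_t^2-C_a(a_t)\Big]dt .
\]

\textbf{Market clearing.} Inverse demand is $L-bQ$, with $L,b>0$. The model of \cite{LY} has $\bar q=\infty$ and $b=1$. Any slope $b$ can be reduced to $1$ by changing the unit of money.

\begin{defn}
An equilibrium from the distribution $m_0$ is a price $p$ together with a strategy that maximizes $\mathcal J(p;\cdot)$ among strategies with $X_0\sim m_0$ and satisfies $p(t)=L-b\,\E q_t$ for a.e.\ $t<T$. It is Markov if $q_t$ and $a_t$ are functions of $(t,X_t)$. It is stationary if $T=\infty$ and neither $p(t)$ nor the law of $X_t$ depends on $t$.
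\end{defn}

Uniqueness always means uniqueness of the price and of the law of the controlled process. The next lemma is the argument of \cite{LL}.

\begin{lemma}\label{lem:mono}
Two equilibria with the same $m_0$ and $T$ have the same price. If $p$ is the price of an infinite-horizon equilibrium with bounded controls, and $p_T$ is an equilibrium price from the same $m_0$ with horizon $T$, then $\int_0^Te^{-rt}|p_T-p|^2dt\le Ce^{-rT}$, with $C$ independent of $T$.
\end{lemma}

\begin{proof}
Use each strategy as a competitor in the other problem, truncating it at $T$ or extending it by zero. Write $Q_T$ and $Q$ for the two expected outputs. Adding the two inequalities gives $\int_0^Te^{-rt}(p_T-p)(Q_T-Q)dt\ge-Ce^{-rT}$, with $C=0$ if the horizons agree. Now use $Q_T-Q=-(p_T-p)/b$.
\end{proof}

\section{Mean field game Nash equilibrium}\label{sec:eq}

\subsection{Value function of a representative producer}

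We first solve the individual problem on an infinite horizon, for prices in the following class. A finite horizon is covered by setting $p=0$ on $[T,\infty)$.
\begin{itemize}
\item[(H)] The price is right-continuous, $0\le p\le\bar p$, and $e^{-rt}p(t)$ is non-increasing. If $\bar q<\infty$, then $p$ is also Lipschitz.
\end{itemize}
Write $\Delta_xw(t,x)=w(t,x+\delta)-w(t,x)$ and
\[
\chi(z)=\min(z^+/\beta,\bar q),\qquad H(z)=\int_0^z\chi,\qquad F(t,D)=\frac{[(\lambda(t)D-\kappa_2)^+]^2}{2\beta_2}.
\]
We reduce the problem to a deterministic one by uniformization \cite{Lippman}. Let $\bar a=\|\lambda\|_\infty\bar p\delta/\beta_2$, choose $\Lambda>\|\lambda\|_\infty\bar a$, and put $\rho=r+\Lambda$. An \emph{arc} from $(t,x)$ is a locally absolutely continuous path $y\ge0$ on $[t,\infty)$ with $y_t=x$ and $q=-\dot y\in[0,\bar q]$. Define
\begin{align*}
G^w(t,x)&=\max_{0\le a\le\bar a}\big\{\lambda(t)a\,w(t,x+\delta)+(\Lambda-\lambda(t)a)\,w(t,x)-C_a(a)\big\},\\
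\cT w(t,x)&=\sup_y\int_t^\infty e^{-\rho(s-t)}\Big[p(s)q_s-\frac\beta2q_s^2+G^w(s,y_s)\Big]ds,
\end{align*}
where the supremum is over arcs from $(t,x)$. Given a fixed point $v$ of $\cT$, call $(t,x)$ \emph{regular} if $x=0$ or $v(t,\cdot)$ is differentiable at $x$.

\begin{prop}\label{prop:v}
Under {\rm(H)}, $\cT$ has a unique bounded continuous fixed point $v$.
\begin{enumerate}
\item[(i)] The function $v$ is Lipschitz and $0\le\partial_xv(t,x)\le p(t)$.
\item[(ii)] There is $x_1\in(0,\infty]$, equal to $\infty$ if $\bar q=\infty$, such that with $\phi(x)=\min(x,x_1)$,
\begin{equation}\label{eq:semi}
v(t,x+h)+v(t,x-h)-2v(t,x)\ge-\frac{\bar p^2}{\beta r}\,\frac{h^2}{\phi(x)^2},\qquad 0<h<\phi(x).
\end{equation}
In particular, for each $t$ all but countably many points $(t,x)$ are regular.
\item[(iii)] For every $x\ge0$ and a.e.\ $t$, the point $(t,x)$ is regular and
\begin{equation}\label{eq:hjb}
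0=\partial_tv-rv+\one_{\{x>0\}}H(p(t)-\partial_xv)+F(t,\Delta_xv).
\end{equation}
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:v}. By \eqref{eq:semi} the one-sided derivatives $\partial_x^-v\le\partial_x^+v$ exist for $x>0$. The candidate controls and discovery intensity are
\begin{equation}\label{eq:fb}
q^*=\one_{\{x>0\}}\chi(p-\partial_x^+v),\qquad a^*=(\lambda\Delta_xv-\kappa_2)^+/\beta_2,\qquad \alpha=\lambda a^*<\Lambda .
\end{equation}
We do not know that $v(t,\cdot)$ is concave or differentiable. What replaces this is that an optimal producer who starts at a regular point avoids the kinks of $v$, both while producing and when she jumps. This is familiar in deterministic control \cite{CaSi}. The version with jumps is proved in Appendix \ref{app:arc}.

\begin{prop}\label{prop:arc}
Assume {\rm(H)} and let $(t,x)$ be regular. There is a unique optimal arc $y$ from $(t,x)$, and $(s,y_s+\delta)$ is regular for a.e.\ $s$ with $\alpha(s,y_s)>0$. If $x>0$, there is a locally Lipschitz function $\mu$, the rent of the arc, such that $q=\chi(p-\mu)$ a.e.\ on $[t,\infty)$. Whenever $y_s>0$ we have $\partial_x^-v(s,y_s)\le\mu(s)\le\partial_x^+v(s,y_s)$. For a.e.\ such $s$, the point $(s,y_s)$ is regular and
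\begin{equation}\label{eq:rent}
\dot\mu=r\mu-\alpha(s,y_s)\big[\partial_x^+v(s,y_s+\delta)-\mu\big].
\end{equation}
\end{prop}

\subsection{Reserves process and scarcity rent}

Suppose that $(0,X_0)$ is a.s.\ regular, and take an independent Poisson process of unit intensity on $\R\times[0,\Lambda]$. Let $X$ follow the optimal arc. At each Poisson point $(s,\xi)$ with $\xi\le\alpha(s,X_{s-})$, let it jump by $\delta$ and start on the optimal arc from its new state. That state is a.s.\ regular by Proposition \ref{prop:arc}, so $X$ is well defined, and it uses the feedback \eqref{eq:fb} at a.e.\ time. The next result is proved in Appendix \ref{app:proc}.

\begin{prop}\label{prop:proc}
Assume {\rm(H)} and let $(0,X_0)$ be a.s.\ regular.
\begin{enumerate}
\item[(i)] The process $X$ is optimal, its payoff is $\E v(0,X_0)$, and every optimal strategy has the same law.
\item[(ii)] Let $p_n\to p$ a.e., where each $p_n$ satisfies {\rm(H)} with the same $\bar p$. Let $X_0^n\to X_0$ a.s., with $(0,X_0^n)$ a.s.\ regular for $p_n$. Then a.s., on each bounded interval, $X^n$ eventually has the same jump times as $X$ and converges to $X$ uniformly.
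\end{enumerate}
\end{prop}

Let $\mu_t$ be the rent of the current arc if $X_t>0$, and put $\mu_t=p(t)$ if $X_t=0$. Then $0\le\mu_t\le p(t)$ and $q_t=\chi(p(t)-\mu_t)$. The next lemma is a form of Hotelling's rule in expectation; compare \cite{DP,ESTW}.

\begin{lemma}\label{lem:mart}
The process $e^{-rt}\mu_t$ is a supermartingale, and it has zero drift while $X_t>0$. At an exhaustion time $\tau$ we have $p(\tau)\le\mu_{\tau-}\le p(\tau-)$.
\end{lemma}

\begin{proof}
A discovery resets the rent to $\partial_xv(t,X_{t-}+\delta)$. While $X_t>0$, equation \eqref{eq:rent} exactly compensates these jumps. After exhaustion the arc has $\chi(p-\mu)=0$, which gives $\mu_{\tau-}\ge p(\tau)$. Hence $\mu_t$ can only jump down at $\tau$. While $X_t=0$, the function $e^{-rt}p(t)$ is non-increasing, and a discovery cannot raise the rent because $\partial_xv\le p$.
\end{proof}

\subsection{Existence and uniqueness}

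\begin{thm}\label{thm:wp}
Let $\bar q=\infty$ and $T\le\infty$, and suppose that $m_0$ has no atom in $(0,\infty)$. There is exactly one equilibrium from $m_0$, and it is Markov with controls \eqref{eq:fb}. With $L_0=\beta L/(\beta+b)$, its price satisfies
\begin{equation}\label{eq:hot}
L_0\le p\le L\quad\text{and}\quad e^{-rt}(p(t)-L_0)\text{ is non-increasing on }[0,T).
\end{equation}
The value function has the properties in Proposition \ref{prop:v} with $\bar p=L$. The laws $m_t$ of $X_t$ solve the transport equation in the weak form
\[
\frac d{dt}\int f\,dm_t=\int\big[-q^*f'+\alpha\,\Delta_xf\big]dm_t,\qquad f\in C_b^1(\R_+).
\]
\end{thm}

Thus $\dot p\le r(p-L_0)$: the net price always grows strictly more slowly than the interest rate.

\begin{proof}
Let $\mathcal P$ be the set of right-continuous prices satisfying \eqref{eq:hot}, extended by zero after $T$. It is convex, and it is compact in $L^1(e^{-rt}dt)$ by Helly's theorem. Each $p\in\mathcal P$ satisfies (H), and $(0,X_0)$ is a.s.\ regular by Proposition \ref{prop:v}(ii). For $t<T$ set
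\[
\Phi(p)(t)=L_0+\frac b{\beta+b}\,\E\mu_t=L_0+\frac b{\beta+b}\big(p(t)-\beta\,\E q_t\big).
\]
By Lemma \ref{lem:mart}, $\Phi$ maps $\mathcal P$ into itself. If $p_n\to p$, Proposition \ref{prop:proc}(ii) shows that expected cumulative output converges. So $\Phi(p_n)\to\Phi(p)$ weakly, and then strongly because $\mathcal P$ is compact. Schauder's theorem gives a fixed point, and $\Phi(p)=p$ is equivalent to $p=L-b\,\E q$.

Uniqueness follows from Lemma \ref{lem:mono} and Proposition \ref{prop:proc}(i). The transport equation is Dynkin's formula.
\end{proof}

\section{Stationary mean field game Nash equilibrium}\label{sec:stat}

From now on $\lambda>0$ is constant.

\subsection{The long-run supply curve}

We use a standard bound on return times. Suppose that a function $\cV\ge1$ of a process $Z$ has drift at most $C-c\cV$. Suppose also that, from each sublevel set of $\cV$, a state $o$ is reached within a bounded time with probability bounded below. Then
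\begin{equation}\label{eq:ret}
\E\big[\cV(Z_t);\ o\text{ is not visited in }[s,t]\ \big|\ \mathcal F_s\big]\le C'e^{-c'(t-s)}\cV(Z_s).
\end{equation}
Indeed, over a long enough time step, the process killed at $o$ contracts the expectation of $\cV+D$ when the constant $D$ is large.

\begin{lemma}\label{lem:const}
Let the price be a constant $p>0$. Then $v=v(x)$ is concave and $C^1$ on $(0,\infty)$, with $v'(0+)=p$ and $v'(x)\le pe^{-r\beta x/p}$. The optimal process has a unique invariant law $m^p$. The long-run supply $S(p)=\int q^*dm^p$ is continuous and non-decreasing in $p$.
\end{lemma}

\begin{proof}
Since $v$ does not depend on $t$, every point is regular by Proposition \ref{prop:v}(iii), and $v$ is $C^1$ by \eqref{eq:semi}. Let $\tau_x$ be the hitting time of $x$. Reserves move down continuously, so Lemma \ref{lem:mart} gives
\[
v'(x)=p\,\E_xe^{-r\tau_0},\qquad v'(x')=v'(x)\,\E_{x'}e^{-r\tau_x}\quad(x'>x>0).
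\]
Concavity follows, and so does the bound on $v'$, because $q\le p/\beta$.

By \eqref{eq:rent}, $\dot\mu\ge r\mu$ until exhaustion. An arc produces at rate at least $\chi(p/2)$ until $\mu$ reaches $p/2$, and $\mu$ cannot exceed $p$ before exhaustion. So an arc from $x$ is exhausted within time $C(1+x)$, and $v'(0+)=p$ by Lemma \ref{lem:mart}. As $x\to\infty$ we have $\alpha(x)\to0$ and $q^*(x)\to\chi(p)$. Hence \eqref{eq:ret} applies with $\cV=e^x$ and $o=0$, locally uniformly in $p$. The process regenerates at $0$, or is absorbed there, so it has a unique invariant law, and $\int e^xdm^p\le C$.

If $p_n\to p$, the laws $m^{p_n}$ are tight. By Proposition \ref{prop:proc}(ii) and Skorokhod's representation, every limit is invariant for $p$, and expected output over $[0,1]$ converges. Thus $S$ is continuous.

For monotonicity we use a lattice argument in the manner of \cite{Topkis}. Let $p<p'$. Start both optimal processes at $0$ with the same Poisson points, and let $(U,N)$ and $(U',N')$ be their cumulative outputs and discovery counts. The constraint $U\le\delta N$ also holds for the pairs
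\[
(U\wedge U',N\wedge N')\qquad\text{and}\qquad(U\vee U',N\vee N').
\]
At a.e.\ time, the production rates of these two pairs are a permutation of the original two rates. The same holds for the intensities; when $N=N'$ they are the smaller and the larger of the original intensities. So the new pairs are strategies with the same total cost as the old ones.

Revenue at price $p$ equals $rp\,\E\int_0^\infty e^{-rt}U_t\,dt$. Use the lower pair as a competitor at price $p$ and the upper pair at price $p'$, and add the inequalities. This gives
\[
r(p'-p)\,\E\int_0^\infty e^{-rt}(U_t-U'_t)^+dt\le0 .
\]
Hence $U\le U'$, and $S(p)=\lim_t\E U_t/t\le S(p')$.
\end{proof}

\begin{thm}\label{thm:stat}
For constant $\lambda>0$ and any $\bar q\in(0,\infty]$, there is exactly one stationary equilibrium $(\tilde p,\tilde m)$.
\end{thm}

\begin{proof}
A constant price $p\le0$ gives zero output and cannot clear the market. For $p>0$, Proposition \ref{prop:proc}(i) shows that the stationary equilibria are the pairs $(p,m^p)$ with $p+bS(p)=L$. The left side is continuous, strictly increasing and unbounded. It tends to $0$ as $p\downarrow0$, because $S(p)\le p/\beta$.
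\end{proof}

\subsection{Convergence for flat inverse demand}

\begin{thm}\label{thm:conv}
Let $\bar q=\infty$ and let $\lambda>0$ be constant. There is $b_0>0$, depending only on $(r,\delta,\beta,\beta_2,\kappa_2,\lambda,L)$, such that the following holds for $b<b_0$. If $m_0$ has bounded support and no atom in $(0,\infty)$, then the infinite-horizon equilibrium satisfies $|p(t)-\tilde p|\le Ce^{-ct}$ for some $C,c>0$, and $m_t\to\tilde m$ weakly. The equilibrium with horizon $T$ satisfies
\[
\int_t^{t+1}|p_T-\tilde p|^2ds\le C\big(e^{-ct}+e^{-r(T-t)}\big),\qquad 0\le t\le T-1 .
\]
\end{thm}

The proof is in Appendix \ref{app:conv}. In this regime it justifies reading the stationary price off the middle of a long horizon, as is done in \cite{LY}.

\section{Price cycles under a capacity limit}\label{sec:cyc}

\begin{thm}\label{thm:cyc}
There is a nonempty open set of parameters $(r,\delta,\bar q,\beta,\beta_2,\kappa_2,\lambda,L,b)\in(0,\infty)^9$ for each of which some initial distribution $m_0$ has the following properties.
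\begin{enumerate}
\item[(i)] The infinite-horizon game has exactly one equilibrium from $m_0$, and it is Markov. Its price and reserves distribution have a common period $T_*>0$, and the price is not constant.
\item[(ii)] There is $c>0$ such that, for all large $T$, every equilibrium price $p_T$ from $m_0$ with horizon $T$ satisfies $\int_{T/2}^{T/2+T_*}|p_T-\tilde p|^2dt\ge c$.
\end{enumerate}
\end{thm}

The mechanism is the following. When $\beta$ is small, a field produces at capacity for a time close to $\delta/\bar q$ and then declines quickly. A wave of discoveries with that period leaves total output almost unchanged, so the market barely damps it. Whether the wave persists is decided by the short decline phase, whose length responds to the price path. We compute this effect when discoveries are rare, find a Hopf bifurcation, and carry the resulting cycle over to the stochastic game.

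\subsection{Rare-discovery limit of the exploration process}

Put $\gamma=\lambda^2/\beta_2$ and $K=\kappa_2/\lambda$, so that $\alpha=\gamma(\Delta_xv-K)^+$. Our \emph{reference values} are
\begin{equation}\label{eq:ref}
r=1,\qquad\bar q=1,\qquad\delta=10,\qquad K=0,\qquad\gamma=0,
\end{equation}
together with a small $\beta>0$ that is fixed in Proposition \ref{prop:hopf}. Constants may depend on this $\beta$. We write $\|\cdot\|$ for the supremum norm and consider prices $p=1+f$ on $\R$ with $\|f\|,\|\dot f\|\le c_0$, where $c_0$ is small.

At the reference values, a single field found at time $s$ has output and value
\[
q(t;s)=\chi\big(p(t)-\nu_se^{t-s}\big),\qquad V(s)=\int_s^\infty e^{-(t-s)}\Big[p(t)q(t;s)-\frac\beta2q(t;s)^2\Big]dt,
\]
where the initial rent $\nu_s$ is determined by $\int_s^\infty q(t;s)dt=\delta$. An idle producer finds fields at a rate close to $\gamma V(s)$. This suggests the limiting supply
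\[
Q^0[p](t)=\int_{-\infty}^tV(s)\,q(t;s)\,ds ,
\]
which resembles the field-opening models of \cite{Venables,AKS}. For $p\equiv1$, denote the initial rent by $\nu^\circ$, the value by $V^\circ$, and the output at age $\tau$ by $q^\circ(\tau)$. We have $0<q^\circ<1$ on an interval $I$ of length $\ell=-\log(1-\beta)$. Put $n=V^\circ\ell/\beta$ and $\hat q(z)=\int_0^\infty e^{-z\tau}q^\circ(\tau)d\tau$.

\begin{lemma}\label{lem:lin}
We have $Q^0[1+f]=Q^0[1]+\cK f+R(f)$, where
\begin{equation}\label{eq:quad}
R(0)=0,\qquad\|R(f)-R(g)\|\le C(\|f\|+\|g\|)\,\|f-g\|.
\end{equation}
Here $\cK f=nf+\psi*f$, with $\psi$ Lipschitz and compactly supported. The operator $\cK$ multiplies $e^{zt}$, $z=i\omega$, by
\begin{equation}\label{eq:symbol}
\widehat\cK(\omega)=\hat q(z)\hat q(1-z)+\frac{V^\circ}\beta\bigg[\ell-\frac{(e^{z\ell}-1)(e^{(1-z)\ell}-1)}{z(1-z)(e^\ell-1)}\bigg]=n+O(\omega^{-2}).
\end{equation}
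Moreover $\widehat\cK(0)>0$, and $\widehat\cK(\omega)\notin(-\infty,0)$ for $|\omega|\ge1$.
\end{lemma}

The next lemma compares $Q^0$ with the true supply, in which producers also explore while they hold reserves. The objects $Q^0$, $\cK$ and $n$ always refer to the reference values.

\begin{lemma}\label{lem:rare}
For every $\varepsilon>0$ the following holds whenever $(r,\bar q,\delta,\beta,K,\gamma)$ is close enough to the reference values and $\gamma>0$. For each price as above there is a process $(X_t)_{t\in\R}$ that follows optimal arcs and jumps with intensity $\alpha$. If $p$ is periodic, the law of $X$ has the same period. The expected output $Q[p]$ is Lipschitz, depends continuously on $p$ under locally uniform convergence, and satisfies
\[
\big\|\gamma^{-1}Q[p]-Q^0[p]\big\|\le\varepsilon,\qquad\Big\|\gamma^{-1}\frac d{dt}Q[p]-n\dot p\Big\|\le C\|p-1\|+\varepsilon,
\]
with $C$ independent of $\varepsilon$.
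\end{lemma}

These lemmas are proved in Appendices \ref{app:lin} and \ref{app:rare}.

\subsection{Bifurcation of the limiting market}

Let $P$ be a $2\pi$-periodic function of $\theta$ with Fourier coefficients $P_k$, and take $p(t)=1+P(\omega t)$. Write $\cQ(P,\omega)=\cK_\omega P+R_\omega(P)$ for $Q^0[p]-Q^0[1]$ as a function of $\theta=\omega t$. With $\sigma=1/(b\gamma)$, market clearing in the limit reads $\sigma P+\cQ(P,\omega)=0$.

\begin{prop}\label{prop:hopf}
For small $\beta>0$ there are $\omega_*>1/2$, $\sigma_*>0$ and $\sigma_2<0$ with the following properties.
\begin{enumerate}
\item[(i)] The map $(\sigma,\omega)\mapsto\sigma+\widehat\cK(\omega)\in\mathbb C$ vanishes at $(\sigma_*,\omega_*)$ and has invertible derivative there.
\item[(ii)] For $(\sigma,\omega)$ near $(\sigma_*,\omega_*)$, the operator $\sigma+\cK_\omega$ is invertible on the continuous functions $U$ with $U_{\pm1}=0$. The inverse is uniformly bounded, depends continuously on $(\sigma,\omega)$, and commutes with translations.
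\item[(iii)] Let $(\sigma,\omega)$ be near $(\sigma_*,\omega_*)$ and let $A>0$ be small. Suppose that $P=A\cos\theta+U$ with $U_{\pm1}=0$, $\|U\|\le A$ and $\omega\|P'\|\le c_0$. If $\|\sigma P+\cQ(P,\omega)\|\le A^4$, then
\[
\sigma=\sigma_*+\sigma_2A^2+O(A^3).
\]
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:hopf}. It also shows that $2\pi/\omega_*\to\delta/\bar q$ as $\beta\to0$, so the period is close to the life of a field. Since $\sigma_2<0$, the cycles appear as inverse demand becomes steeper.

\subsection{Construction of the periodic equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:cyc}]
Fix the reference $\beta$ as in Proposition \ref{prop:hopf}, and then a small $A_0>0$. Consider parameters that lie in the neighbourhood given by Lemma \ref{lem:rare} for $\varepsilon=A_0^4/2$, and for which $\bar\sigma=1/(b\gamma)$ satisfies
\begin{equation}\label{eq:open}
|\bar\sigma-\sigma_*-4\sigma_2A_0^2|<|\sigma_2|A_0^2,\qquad|\bar\sigma(L-1)-Q^0[1]|<A_0^4/2 .
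\end{equation}
This is a nonempty open set. For $p(t)=1+P(\omega t)$, the equation $p=L-bQ[p]$ is equivalent to
\[
(\bar\sigma+\cK_\omega)P+W=0,\qquad\text{where}\quad W=\gamma^{-1}Q[p]-\bar\sigma(L-1)-\cK_\omega P .
\]

Let $\mathcal D$ be the set of $(A,U,\sigma,\omega)$ such that
\[
A\in[A_0,3A_0],\quad U_{\pm1}=0,\quad\|U\|\le A_0,\quad\|U'\|\le\sqrt{A_0},\quad|(\sigma,\omega)-(\sigma_*,\omega_*)|\le\sqrt{A_0}.
\]
It is convex, and compact in the uniform topology. With $P=A\cos\theta+U$, Lemmas \ref{lem:lin} and \ref{lem:rare} show that $W$ depends continuously on the point of $\mathcal D$, and that
\[
\|W-R_\omega(P)\|\le A_0^4,\qquad\|W\|\le CA_0^2,\qquad\|W'\|\le CA_0 .
\]
Define a map on $\mathcal D$ as follows.
\begin{itemize}
\item The new $U$ is $-(\sigma+\cK_\omega)^{-1}(W-W_1e^{i\theta}-W_{-1}e^{-i\theta})$.
\item The new $(\sigma,\omega)$ is the solution $(\sigma',\omega')$ of $\sigma'+\widehat\cK(\omega')=-2W_1/A$ near $(\sigma_*,\omega_*)$.
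\item The new $A$ is the point of $[A_0,3A_0]$ nearest to $A+\sigma-\bar\sigma$.
\end{itemize}
By Proposition \ref{prop:hopf}(i) and (ii), this map is continuous and sends $\mathcal D$ into itself when $A_0$ is small. By Schauder's theorem it has a fixed point.

At the fixed point $(\sigma+\cK_\omega)P+W=0$, so $\|\sigma P+\cQ(P,\omega)\|\le A^4$. Proposition \ref{prop:hopf}(iii) and \eqref{eq:open} now give $\sigma>\bar\sigma$ if $A=A_0$, and $\sigma<\bar\sigma$ if $A=3A_0$. On the other hand, the rule for $A$ forces $A=3A_0$ if $\sigma>\bar\sigma$, and $A=A_0$ if $\sigma<\bar\sigma$. Hence $\sigma=\bar\sigma$, and $p$ clears the market. It is not constant, because $P_1=A/2$.

By Proposition \ref{prop:arc} and Fubini's theorem, $(t,X_t)$ is a.s.\ regular for a.e.\ $t$. Move the time origin to such a $t$, and let $m_0$ be the law of $X_0$. Proposition \ref{prop:proc}(i) and Lemma \ref{lem:mono} give (i). By Lemma \ref{lem:mono} again, $\int_{T/2}^{T/2+T_*}|p_T-p|^2dt\le Ce^{-rT/2}$, which gives (ii).
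\end{proof}

\section{Conclusion}\label{sec:concl}

The exploration game of \cite{LY} has a unique equilibrium for all parameters, provided the initial distribution has no atom away from zero. With a constant discovery rate it also has a unique stationary state. Whether the market reaches that state is a separate matter. From bounded reserves it does so when inverse demand is flat. With a capacity limit, rare discoveries and steep inverse demand, it can instead cycle forever, with a period close to the life of a field.

Two questions remain open. We have not shown that the cycles attract nearby initial distributions. We also do not know whether the model without a capacity limit converges for every demand slope.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:v}}\label{app:v}

\emph{Part (i).} The map $\cT$ contracts the supremum norm by the factor $\Lambda/\rho$. Let $\mathcal W$ be the closed set of bounded continuous $w$ such that each $w(t,\cdot)$ is non-decreasing and $p(t)$-Lipschitz. For $w\in\mathcal W$, the function $G^w(t,\cdot)$ is non-decreasing and $\Lambda p(t)$-Lipschitz. Truncating $q$ at $\bar p/\beta$ therefore improves an arc. Optimal arcs exist by weak compactness, and they satisfy $q\le\bar p/\beta$.

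Shifting an arc upward shows that $\cT w$ is non-decreasing in $x$. Given an arc $y$ from $x+h$, use $(y-h)^+$ from $x$ and put $d=y\wedge h$. By (H), the loss is at most
\[
\int_t^\infty e^{-\rho(s-t)}p(s)(\Lambda d-\dot d)\,ds\le p(t)\int_t^\infty e^{-\Lambda(s-t)}(\Lambda d-\dot d)\,ds=p(t)h .
\]
Dynamic programming with bounded rates then shows that $\cT w$ is Lipschitz in $t$. So $\cT$ preserves $\mathcal W$, which proves (i). The bound $a\le\bar a$ does not bind for $w\in\mathcal W$, so
\begin{equation}\label{eq:G}
G:=G^v=\Lambda v+F(t,\Delta_xv).
\end{equation}

\emph{A multiplier rule.} Let $w\in\mathcal W$, and let $y$ be optimal from $(t,x)$ with $x>0$. Let $\mathcal I(s)\subset[0,\Lambda\bar p]$ be the interval spanned by the Dini derivatives of $G^w(s,\cdot)$ at $y_s$. We claim that there are a constant $c\ge0$ and a measurable $g(s)\in\mathcal I(s)$ such that
\begin{equation}\label{eq:mult}
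q=\chi(p-\mu),\qquad\mu(s)=ce^{\rho(s-t)}+\int_s^\infty e^{-\rho(u-s)}g(u)\,du,\qquad c\,y_\infty=0 .
\end{equation}
Let $J_0$ be the payoff of an arc without the $G^w$ term; it is concave. For another arc $y'$ of finite cost, compare $y$ with $y+\epsilon(y'-y)$ and let $\epsilon\downarrow0$. Fatou's lemma gives
\[
\min_g\Big\{J_0(y')-J_0(y)+\int_t^\infty e^{-\rho(s-t)}g\,(y'-y)\,ds\Big\}\le0 .
\]
The selections $g$ form a convex weak-$*$ compact set. The expression is affine and continuous in $g$, and concave in $y'$. Under these conditions the minimum over $g$ and the supremum over $y'$ commute \cite{Fan}, so a single $g$ works for all $y'$. Thus $y$ maximizes $J_0(y')+\int e^{-\rho(s-t)}gy'\,ds$. By Fubini's theorem this is a concave integral functional of $q'$, subject to the scalar constraint $\int q'\le x$. Taking a Lagrange multiplier $c$ and maximizing pointwise gives \eqref{eq:mult}.

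\emph{Part (ii).} Suppose first that $\bar q<\infty$. Since $\mu\le\bar p$ where $q>0$, formula \eqref{eq:mult} shows that $q$ is Lipschitz, with a constant $C_1$ independent of $w$. If $q_s>\bar q/2$, then $y_s\ge\int_s^\infty q>x_1:=\bar q^2/(8C_1)$. If $\bar q=\infty$, put $x_1=\infty$. In both cases, for an optimal arc $y$ and $|\epsilon|<1$, the path
\begin{equation}\label{eq:var}
y^\epsilon=y+\epsilon\phi(y)
\end{equation}
is an arc, with rate $q(1+\epsilon\phi'(y))$.

Put $M=\bar p^2/(\beta r)$ and suppose that $w\in\mathcal W$ satisfies \eqref{eq:semi}. Since $\phi$ is non-decreasing, $G^w$ satisfies the same inequality with $\Lambda M$ in place of $M$. Using $y^{\pm\epsilon}$ as competitors, the second difference of $\cT w$ with step $\epsilon\phi(x)$ is at least $-(\bar p^2/\beta+\Lambda M)\epsilon^2/\rho=-M\epsilon^2$. Iterating from $w=0$ proves (ii).

\emph{Part (iii).} From $x=0$ the only arc is $y\equiv0$, and \eqref{eq:hjb} follows from \eqref{eq:G}. For $x>0$, dynamic programming and the right-continuity of $p$ and $\lambda$ give \eqref{eq:hjb} wherever $v$ is differentiable. Hence, for a.e.\ $x$ and all $t_1<t_2$,
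\[
v(t_2,x)-v(t_1,x)=\int_{t_1}^{t_2}\big[rv-H(p-\partial_xv)-F(s,\Delta_xv)\big]ds .
\]
Approach any $x>0$ from the right and from the left. By semiconvexity, the identity holds at $x$ with either $\partial_x^+v$ or $\partial_x^-v$. So $H(p-\partial_x^+v)=H(p-\partial_x^-v)$ for a.e.\ time. Both arguments are non-negative by (i), and $H$ is strictly increasing on $[0,\infty)$. The two derivatives therefore agree. \qed

\subsection{Proof of Proposition \ref{prop:arc}}\label{app:arc}

Times with $y_s=0$ are covered by Proposition \ref{prop:v}(iii) at the level $\delta$, so let $x>0$. Take an optimal arc and its multiplier \eqref{eq:mult}. At any time $u$ with $y_u>0$, compare the rest of the arc with \eqref{eq:var} and let $\epsilon\to0\pm$. This gives
\[
\phi(y_u)\,\partial_x^+v(u,y_u)\ge E^+(u),\qquad\phi(y_u)\,\partial_x^-v(u,y_u)\le E^-(u),
\]
where
\[
E^\pm(u)=\int_u^\infty e^{-\rho(s-u)}\big[(p-\beta q)q\,\phi'(y)+\partial_x^\pm G(s,y)\,\phi(y)\big]ds
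\]
and the integrand is zero when $y=0$. At $u=t$, regularity gives $E^+\le E^-$. By \eqref{eq:G},
\[
\partial_x^\pm G(s,y)=(\Lambda-\alpha)\,\partial_x^\pm v(s,y)+\alpha\,\partial_x^\pm v(s,y+\delta).
\]
Recall that $\partial_x^+v\ge\partial_x^-v$ and $\alpha<\Lambda$. It follows that, for a.e.\ $s$ with $y_s>0$, the point $(s,y_s)$ is regular, and so is $(s,y_s+\delta)$ if $\alpha>0$. At these times $g=\partial_xG$.

The capacity does not bind where $\phi'(y)\ne0$, so $(p-\beta q)q\phi'=\mu q\phi'$. The integrand of $E^\pm$ is thus $-\frac d{ds}[e^{-\rho(s-u)}\mu\,\phi(y)]$. Since $c\,y_\infty=0$, we get $E^\pm(u)=\mu(u)\phi(y_u)$. This proves the bounds on $\mu$, and \eqref{eq:rent} follows from $\dot\mu=\rho\mu-g$.

If $y$ and $y'$ are both optimal, so are $y\wedge y'$ and $y\vee y'$, because the sum of the payoffs is unchanged. We may therefore assume $d=y'-y\ge0$. The difference of rents $\zeta=\mu'-\mu$ vanishes at time $t$. On compact intervals where $y>0$, the semiconvexity of $G$ gives
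\[
\dot\zeta\le\rho\zeta+Cd,\qquad\dot d\le\zeta^+/\beta .
\]
Gronwall's lemma for $d+\zeta^+$ shows that $d=0$ until exhaustion. After that both arcs are zero. \qed

\subsection{Proof of Proposition \ref{prop:proc}}\label{app:proc}

\emph{Part (i).} By dynamic programming and \eqref{eq:G}, the quantity
\[
e^{-rs}v(s,y_s)+\int_t^se^{-ru}\Big[pq-\frac\beta2q^2+F(u,\Delta_xv(u,y_u))\Big]du
\]
is non-increasing along every arc. It is constant exactly on initial segments of optimal arcs. Apply this between the jumps of an arbitrary strategy, and let $D\ge0$ be the total decrease. Compensating the jumps gives
\[
\E v(0,X_0)-\mathcal J(p;q,a)=\E D+\E\int_0^\infty e^{-rs}\big[F(s,\Delta_xv)-\lambda a_s\Delta_xv+C_a(a_s)\big]ds .
\]
Both terms are non-negative. They vanish exactly when the process follows optimal arcs between jumps and $a_s=a^*(s,X_s)$ a.e. In that case the first arc is the unique one of Proposition \ref{prop:arc}, the first jump has hazard rate $\alpha(s,y_s)$, and it lands a.s.\ at a regular point. Induction on the jumps determines the law.

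\emph{Part (ii).} Part (i), applied from time $t$ at points regular for both prices, and the continuity of the value functions give
\begin{equation}\label{eq:vstab}
\sup_x|v_n-v|(t,x)\le\frac{\bar p}\beta\int_t^\infty e^{-r(s-t)}|p_n-p|\,ds .
\end{equation}
So $v_n\to v$ and $\alpha_n\to\alpha$ locally uniformly. Optimal arcs are uniformly Lipschitz, and the payoff is weakly upper semicontinuous. Any limit of optimal arcs for $p_n$ is therefore optimal for $p$. If the limiting initial point is regular, the whole sequence converges to the unique optimal arc. (With $p_n=p$, the same argument gives the measurability needed to construct $X$.) Almost surely no Poisson point has $\xi=\alpha(s,X_{s-})$. The claim follows by induction over the finitely many points in a bounded interval. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Tildes denote stationary objects. Both $p$ and $\tilde p$ lie in $[L_0,L]$, so
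\[
\varepsilon(t):=\sup_{s\ge t}|p(s)-\tilde p|\le bL/\beta .
\]
The constants $c,C$ below do not depend on $m_0$ or on small $b$. By \eqref{eq:rent}, $\tilde v$ is $C^2$ on $(0,\infty)$ and $-\tilde q^*\tilde v''=r\tilde v'-\tilde\alpha\Delta_x\tilde v'$. In particular $\tilde v'$ is Lipschitz on $[\delta/2,\infty)$.

\emph{Step 1: the policies are close.} We claim that, for $x>0$,
\begin{equation}\label{eq:close}
|\alpha(t,x)-\tilde\alpha(x)|+|\partial_x^\pm v(t,x)-\tilde v'(x)|\le C\varepsilon(t).
\end{equation}
The first term is bounded by \eqref{eq:vstab}, also at $x=0$. For the second, start the optimal process at a regular $(t,x)$ and put $\zeta_s=\mu_s-\tilde v'(X_s)$. Before exhaustion, the drift of $\zeta$ is
\[
r\zeta+\beta^{-1}|\tilde v''|\,\big(\zeta-(p-\tilde p)\big)-(\alpha-\tilde\alpha)\Delta_x\tilde v' .
\]
This is at least $r\zeta-C\varepsilon(t)$ while $\zeta>\varepsilon(t)$. At exhaustion, $|\zeta|\le\varepsilon(t)$ by Lemma \ref{lem:mart}. Stopping $e^{-rs}\zeta_s$ at exhaustion, or earlier when $\zeta\le\varepsilon(t)$, gives $\zeta_t\le C\varepsilon(t)$. The lower bound is symmetric, and one-sided limits give \eqref{eq:close} at all points.

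\emph{Step 2: comparison along common jumps.} Run the equilibrium process $X$ and a stationary process $\tilde X$ with the same Poisson points. By \eqref{eq:rent}, \eqref{eq:close} and the concavity of $\tilde v$, we have $\dot\mu\ge r\mu-Cb$ before exhaustion. As in Lemma \ref{lem:const}, arcs of either process from $x$ are exhausted within time $C(1+x)$.

Suppose that both processes are at $0$ just before time $s$ and have the same jumps on $[s,t]$. Put $\eta=\varepsilon(s)(1+t-s)$. We claim that
\begin{equation}\label{eq:pair}
|X_t-\tilde X_t|+|\alpha(t,X_t)-\tilde\alpha(\tilde X_t)|+|q_t-\tilde q_t|\le C\eta .
\end{equation}
The first two bounds follow from \eqref{eq:close}, because $\tilde q^*$ is non-decreasing and $\tilde\alpha$ is Lipschitz. For the third we may assume that $\eta$ is small and that a jump has occurred. At the last time in $[s,t]$ when $\tilde X\ge\delta$, the two rents differ by at most $C\eta$. Gronwall's lemma in \eqref{eq:rent} preserves such a bound until one process is exhausted, which takes a bounded time. The rent of the other is then within $C\eta$ of $\tilde p$, and it increases until that process is exhausted too. So both production rates remain below $C\eta$.

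\emph{Step 3: excursions.} For small $b$, the bound \eqref{eq:ret} applies to $Z=(X,\tilde X)$ with $\cV=e^x+e^{\tilde x}$ and $o=(0,0)$. We estimate
\[
d(t)=\E\big[|q_t-\tilde q_t|+|X_t-\tilde X_t|\wedge1\big].
\]
Paths that have not yet visited $o$ contribute at most $C_0e^{-ct}$, where $C_0$ depends on $m_0$. Decompose the other paths by the starting time $s$ of their current excursion from $o$.

Excursions start with a common jump at rate at most $\Lambda$, and with a non-common jump at rate at most $C\varepsilon(s)$. Each survives to time $t$ with probability at most $Ce^{-c(t-s)}$. If all its jumps are common, we use \eqref{eq:pair}. By \eqref{eq:pair}, a first non-common jump at a time $u\in(s,t]$ occurs at rate at most $C\varepsilon(s)(1+t-s)$. Applying \eqref{eq:ret} on $[u,t]$ and then on $[s,u)$ gives a further factor $Ce^{-c(t-s)}$. Altogether, after reducing $c$ to absorb the powers of $1+t-s$,
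\[
d(t)\le C_0e^{-ct}+C\int_0^te^{-c(t-s)}\varepsilon(s)\,ds .
\]
Now $|p(t)-\tilde p|\le b\,d(t)$ and $\varepsilon$ is non-increasing. For $bC/c<1/2$ it follows that
\[
\varepsilon(t)\le2bC_0e^{-ct}+2bC\int_0^te^{-c(t-s)}\varepsilon(s)\,ds .
\]
By Gronwall's lemma, $\varepsilon$ and $d$ decay exponentially. The finite-horizon estimate follows from Lemma \ref{lem:mono}. \qed

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}

\emph{Linearization.} All fields are exhausted by age $\delta+1$. Consider the map $u\mapsto\chi(1-\nu^\circ e^\tau+u(\tau))$ from $L^\infty[0,\delta+1]$ to $L^1[0,\delta+1]$. The set where $1-\nu^\circ e^\tau$ is within $h$ of a kink of $\chi$ has measure $O(h)$. So this map equals $q^\circ+\one_Iu/\beta$ plus a remainder satisfying a bound of the form \eqref{eq:quad}. We write $\simeq$ for equality up to such a remainder.

Take $u(\tau)=f(s+\tau)-(\nu_s-\nu^\circ)e^\tau$ and solve $\int q=\delta$ for $\nu_s$ by contraction. This gives
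\[
\nu_s-\nu^\circ\simeq\frac{\int_If(s+\tau)\,d\tau}{\int_Ie^\tau d\tau},\qquad V(s)-V^\circ\simeq\int_0^\infty e^{-\tau}q^\circ(\tau)f(s+\tau)\,d\tau .
\]
The change in $q$ does not affect $V$ to first order, because $e^{-\tau}(1-\beta q^\circ)$ is constant on $I$ and total output is fixed. Next take $u(\tau)=f(t)-(\nu_{t-\tau}-\nu^\circ)e^\tau$, to get
\[
Q^0[p](t)-Q^0[1]\simeq\int_0^\infty(V(t-\tau)-V^\circ)\,q^\circ(\tau)\,d\tau+\frac{V^\circ}\beta\int_I\big[f(t)-(\nu_{t-\tau}-\nu^\circ)e^\tau\big]d\tau .
\]
This yields \eqref{eq:quad} and \eqref{eq:symbol}. The kernel $\psi$ is a sum of two convolutions of compactly supported functions of bounded variation. Hence it is Lipschitz and its transform is $O(\omega^{-2})$. Also $\widehat\cK(0)=\delta\hat q(1)>0$.

\emph{High frequencies.} Since $\re[z(1-z)]=\omega^2$, it suffices to show that $\re[z(1-z)\widehat\cK(\omega)]\ge0$ for $|\omega|\ge1$. We treat the two terms of \eqref{eq:symbol} separately.

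Write $q^\circ(\tau)=\PP(Y>\tau)$ for a positive random variable $Y$, so that $z\hat q(z)=1-\E e^{-zY}$. Put $\E e^{zY}=c_1+is_1$ and $\E e^{-(1-z)Y}=c_2+is_2$. The first term contributes $(1-c_1)(1-c_2)+s_1s_2$. This is non-negative, because
\[
-4s_1s_2\le(s_1-s_2)^2\le\E(1-e^{-Y})^2\;\E\sin^2(\omega Y)\le2(1-c_2)(1-c_1).
\]
The second term contributes $(V^\circ/\beta)[\omega^2\ell-\coth(\ell/2)(1-\cos\omega\ell)]$. With $x=\ell/2$, this is non-negative because
\[
\frac{\sin^2\omega x}{(\omega x)^2}\le\frac1{1+\omega^2x^2/3}\le\frac1{1+x^2/3}\le\frac{\tanh x}x .
\]
\qed

\subsection{Proof of Lemma \ref{lem:rare}}\label{app:rare}

\emph{Construction.} The prices satisfy (H) on $\R$ with $\bar p=2$, and we take $\Lambda=3\delta\gamma$. By \eqref{eq:mult}, every rent satisfies $\dot\mu=r\mu+O(\gamma(1+\mu))$. If an arc is below capacity, then $\mu>p-\beta\bar q>3/4$, and from then on $p-\mu$ decreases at rate at least $1/2$. Production stops within time $2\beta\bar q<1$. Since $\mu$ is then unbounded, $c>0$ in \eqref{eq:mult} and the arc is exhausted. Thus an arc produces at capacity except during less than one unit of time before exhaustion.

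Put $\Theta=\delta/\bar q+1$. If $X_t>0$ and the current excursion from $0$ has had $j$ jumps, then it began after $t-j\Theta$. Let $B_j(t)$ be the event that $[t-j\Theta,t]$ contains at least $j$ Poisson points. We have $\PP(B_j(t))\le(\Lambda j\Theta)^j/j!$.

If none of the $B_j(t)$, $j\ge1$, occurs, then every optimal process started earlier from $0$ vanishes at $t$, whatever the price. For small $\gamma$ this has positive probability. By ergodicity it happens at integer times tending to $-\infty$. So the processes started from $0$ at earlier and earlier times eventually agree on each half-line, and this defines $X$. The construction commutes with time shifts, which gives periodicity. By Proposition \ref{prop:proc}(ii), $Q[p]$ is weakly continuous in $p$. The Lipschitz bound below makes the convergence locally uniform.

\emph{Reduction to one field.} The rate $q_t$ is uniformly Lipschitz between jumps, and it equals $\bar q$ just after a jump. Hence
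\[
\frac d{dt}Q[p](t)=\E\dot q_t+\E\big[\alpha(t,X_t)(\bar q-q_t)\big].
\]
Let $q^s$ be the rate of the optimal arc from $(s,\delta)$. Outside $\bigcup_{j\ge2}B_j(t)$, the interval $[t-\Theta,t]$ contains at most one point $(s,\xi)$, and $X_{s-}=0$ at that point. So $q_t=q^s(t)$ if there is such a point with $\xi\le\alpha(s,0)$, and $q_t=0$ otherwise. The same holds for $\dot q_t$. The probability of the exceptional event is $O(\gamma^2)$, and so is the expected number of points in $[t-\Theta,t]$ on that event. Also $\PP(X_t>0)=O(\gamma)$. Therefore
\begin{align*}
Q[p](t)&=\int_{t-\Theta}^t\alpha(s,0)\,q^s(t)\,ds+O(\gamma^2),\\
\frac d{dt}Q[p](t)&=\alpha(t,0)\bar q+\int_{t-\Theta}^t\alpha(s,0)\,\dot q^s(t)\,ds+O(\gamma^2).
\end{align*}

\emph{Passage to the limit.} Let $o(1)$ denote errors that vanish as the parameters tend to the reference values, uniformly in $p$, $s$ and $t$. On $[s,s+\Theta]$ the rent of $q^s$ is $\mu(s)e^{t-s}+o(1)$, and total output is $\delta$. At the reference values, total output is non-increasing in the initial rent, with slope bounded away from zero near $\nu_s$. Hence $\mu(s)=\nu_s+o(1)$.

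Since $F=O(\gamma)$, the first display of Appendix \ref{app:proc} gives $v(s,\delta)=V(s)+o(1)$ and $v(s,0)=o(1)$. So $\alpha(s,0)/\gamma=V(s)+o(1)$, which proves the first estimate.

Finally, $\dot q^s=(\dot p-\dot\mu)/\beta$ where $0<q^s<\bar q$, and $\dot q^s=0$ elsewhere. Put $\eta=C\|p-1\|+o(1)$. For fixed $t$, the ages $\tau=t-s$ with $0<q^s(t)<\bar q$ differ from $I$ by a set of measure $O(\eta)$. At these ages $\dot\mu=\nu^\circ e^\tau+O(\eta)$. Since $\int_I\nu^\circ e^\tau d\tau=\beta$, we obtain
\[
\gamma^{-1}\frac d{dt}Q[p]=V^\circ+\frac{V^\circ}\beta(\ell\dot p-\beta)+O(\eta)=n\dot p+O(\eta).
\]
\qed

\subsection{Proof of Proposition \ref{prop:hopf}}\label{app:hopf}

We first study the finite system
\begin{equation}\label{eq:gal}
\sigma P_k+\cQ_k(P,\omega)=0,\qquad k=0,1,2,
\end{equation}
for small real trigonometric polynomials $P$ of degree at most two.

\emph{Step 1: expansion in $\beta$.} For $\xi\in[0,1]$, let $t_\xi(s)=s+\delta+d_\xi(s)$ solve $p(t_\xi)-\nu_se^{t_\xi-s}=\beta\xi$. Then $q(t;s)=\int_0^1\one_{\{t<t_\xi\}}d\xi$, and the condition $\int q=\delta$ becomes $\int_0^1d_\xi\,d\xi=0$. By the implicit function theorem, $d_\xi$ is smooth in $(s,\xi,P,\omega,\beta)$, including at $\beta=0$. With $h=p-\dot p$,
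\[
d_\xi(s)=\frac{\beta(1/2-\xi)}{h(s+\delta)}+O(\beta^2).
\]
The formulas
\[
V(s)=\int_0^1\!\!\int_s^{t_\xi}e^{-(t-s)}(p(t)-\beta\xi)\,dt\,d\xi,\qquad Q^0[p](t)=\int_0^1\!\!\int_{t_\xi^{-1}(t)}^tV(s)\,ds\,d\xi
\]
show that $V$ and $Q^0$ are smooth as well. So each remainder $O(\beta^j)$ below is $\beta^j$ times a smooth function.

For $k\ne0$ put $z=ik\omega$, and let $\langle\cdot\rangle$ denote the mean over a period in $s$. Using $\int_0^1 d_\xi\,d\xi=0$,
\[
\cQ_k=\frac1z\Big\langle Ve^{-zs}\Big(1-e^{-z\delta}\int_0^1e^{-zd_\xi}d\xi\Big)\Big\rangle
=\frac1z\Big\langle Ve^{-zs}\Big(1-e^{-z\delta}-\frac{e^{-z\delta}z^2\beta^2}{24\,h(s+\delta)^2}\Big)\Big\rangle+O(\beta^3).
\]
Let $\omega_0=2\pi/\delta=\pi/5$, and introduce new unknowns $B,D$ by
\[
\sigma=(1-e^{-\delta})\frac{\beta^2}{24}B,\qquad\omega=\omega_0\Big(1+\frac{(D-B)\beta^2}{24\,\delta}\Big).
\]
Put $z_k=ik\omega_0$, and define trigonometric polynomials $u,g$ by
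\[
u_k=\frac{P_k}{1-z_k},\qquad g_k=Y_ku_k,\qquad Y_k=(1-z_k)^2 .
\]
At $\beta=0$ the price has period $\delta$, so $V=(1-e^{-\delta})(1+u)$ and $h=1+g$. Also $1-e^{-z\delta}=z_k(D-B)\beta^2/24+O(\beta^4)$. Divide the equations $k=1,2$ of \eqref{eq:gal} by $\beta^2$. The result is a smooth system which, at $\beta=0$ and up to nonzero constant factors, reads
\begin{equation}\label{eq:amp}
u_0=0,\qquad\Gamma_k+Bu_k=\frac D{z_k}u_k\quad(k=1,2),\qquad\text{where }\ \Gamma=\frac{1+u}{(1+g)^2}.
\end{equation}

\emph{Step 2: the bifurcating branch.} Set $P_1=A/2$, divide the system by $A$, and regard $(P_0/A,P_2/A,B,D)$ as the unknowns. The system remains smooth at $A=0$, because $P=0$ always solves \eqref{eq:gal}. We have
\[
\Gamma=1+(u-2g)+(3g^2-2ug)+(3ug^2-4g^3)+\cdots .
\]
From now on write $z=z_1$ and $w=\omega_0^2\in(1/4,1/2)$. At $A=\beta=0$ the equation $k=1$ is $1-2Y_1+B=D/z$. Its solution is
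\[
B=1-2w>0,\qquad D=-4w .
\]
At these values the coefficient of $u_2$ in the equation $k=2$ is $1-2Y_2+B-D/z_2=6z(1-z)\ne0$. The Jacobian is therefore invertible, and there is a smooth branch of solutions for small $(A,\beta)$. The shift $\theta\mapsto\theta+\pi$ shows that $B$ is even in $A$.

We compute the branch at $\beta=0$. The equation $k=2$ of \eqref{eq:amp} gives
\[
u_2=-\frac{3Y_1^2-2Y_1}{6z(1-z)}\,u_1^2+O(A^3).
\]
The equation $k=1$ gives $B=-\re(\Gamma_1/u_1)$, where
\[
\frac{\Gamma_1}{u_1}=1-2Y_1+(6Y_2\bar Y_1-2Y_2-2\bar Y_1)\frac{u_2\bar u_1}{u_1}+\big(6|Y_1|^2+3Y_1^2-12|Y_1|^2Y_1\big)|u_1|^2+O(A^3).
\]
To leading order, the real parts of the two terms of order $A^2$ are
\[
\tfrac13(11+71w-66w^2-36w^3)|u_1|^2\qquad\text{and}\qquad(-3-18w+21w^2+12w^3)|u_1|^2 .
\]
Since $|u_1|^2=A^2/(4(1+w))$, it follows that
\[
B=1-2w-\frac{2+17w-3w^2}{12(1+w)}A^2+O(A^4).
\]
The coefficient of $A^2$ is negative, and it remains negative for small $\beta>0$. Fix such a $\beta$. In the original unknowns the branch starts at a point $(\sigma_*,\omega_*)$ with $\sigma_*>0$ and $\omega_*>1/2$. Along it,
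\begin{equation}\label{eq:branch}
\sigma=\sigma_*+\sigma_2A^2+O(A^4),\qquad\sigma_2<0 .
\end{equation}
At $A=0$ the equation $k=1$ is $\sigma+\widehat\cK(\omega)=0$, and it does not involve $P_0/A$ or $P_2/A$. The invertibility of the Jacobian thus gives (i).

\emph{Step 3: the other harmonics.} Since $2\omega>1$ and $\sigma>0$, Lemma \ref{lem:lin} gives $\sigma+\widehat\cK(k\omega)\ne0$ for all $k\ne\pm1$. Moreover $(\sigma+\widehat\cK(k\omega))^{-1}=(\sigma+n)^{-1}+O(k^{-2})$. The inverse operator is a multiple of the identity plus convolution with a continuous kernel. This proves (ii).

Now let $P$ be as in (iii). By \eqref{eq:quad} and (ii), $\|U\|=O(A^2)$. Applying \eqref{eq:quad} again gives $R_\omega(P)=R_\omega(A\cos\theta)+O(A^3)$. By Step 1, $R_\omega(A\cos\theta)$ is smooth in $A$. By translation invariance, its quadratic term contains only the harmonics $0$ and $\pm2$. Hence, by (ii), $P$ differs by $O(A^3)$ from its truncation $P^{(2)}$ to $|k|\le2$.

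A third use of \eqref{eq:quad} gives $R_\omega(P)-R_\omega(P^{(2)})=O(A^4)$. So $P^{(2)}$ solves \eqref{eq:gal} up to $O(A^4)$, with $P_0/A$ and $P_2/A$ small. After division by $A$, the inverse function theorem places $\sigma$ within $O(A^3)$ of the branch \eqref{eq:branch}. This proves (iii). \qed

\end{document}
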